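# The Sharp Stability Coefficient of ℓ¹ Minimization in Incoherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a signal is a combination of $N$ atoms from a dictionary of mutual coherence $M$, and is observed with noise of norm at most $\epsilon$. Donoho, Elad and Temlyakov proved that, for $N<(1+1/M)/4$, $\ell^1$ minimization with tolerance $\delta\ge\epsilon$ finds the coefficients with error at most $(\epsilon+\delta)/\sqrt{1-(4N-1)M}$. Cai, Wang and Xu reached the full range $N<(1+1/M)/2$, with a bound of order $(\epsilon+\delta)/g$, where $g=1-(2N-1)M$.

We determine the worst-case error itself. For $N\le\frac25(1+1/M)$ it is exactly $(\epsilon+\delta)/\sqrt{1-(N-1)M}$, the same as when the support is known in advance. Over the full range we give a formula for the squared error which is sharp to within a factor $1-8/N$. For every $N$, the error has order $\delta+NM\epsilon^2/(g\delta)$.

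Consequently, a suitably enlarged tolerance reduces the noise amplification from order $1/g$ to the optimal order $1/\sqrt g$. With that tolerance, $\ell^1$ minimization is always at least as stable in the worst case as $\ell^0$ minimization, and strictly more stable once $N>(1+1/M)/4$. We also find the exact tolerance that excludes spurious atoms.

**Keywords.** Sparse representation, mutual coherence, Basis Pursuit Denoising, stability, sharp constants, support recovery.

## 1 Introduction

### 1.1 Sparse Representation and Noise

A *dictionary* is a real $n\times m$ matrix $\Phi$ of rank $n$ whose columns $\phi_i$, the *atoms*, have unit length. Its mutual coherence is $\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$. Norms without a subscript are Euclidean. We observe
$$y=\Phi\alpha_0+z,\qquad \|\alpha_0\|_0\le N,\qquad\|z\|\le\epsilon,$$
and estimate $\alpha_0$ by a solution $\hat\alpha$ of
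$$(P_{q,\delta}):\qquad \min_\alpha\|\alpha\|_q\quad\text{subject to}\quad\|y-\Phi\alpha\|\le\delta,$$
where $q=0$ or $q=1$. The first problem is combinatorial and the second is convex.

Fix $M>0$ and $N\ge1$. Let $E_q(\epsilon,\delta)$ be the supremum of $\|\hat\alpha-\alpha_0\|$ over all dictionaries of coherence at most $M$, all $\alpha_0$ and $z$ as above, and all solutions $\hat\alpha$. We assume throughout that
$$N<(1+1/M)/2. \tag{1.1}$$
This threshold cannot be raised, even without noise [1]. We use the abbreviations
$$a=1-(N-1)M,\qquad g=1-(2N-1)M,\qquad \theta=\frac{NM}{a},\qquad \kappa=\frac{NM}{g}.$$
Then $0<\theta<1$, $1/2<a\le1$, and
$$a(1+\theta)=1+M,\qquad a(1-\theta)=g,\qquad\kappa=\frac{\theta}{1-\theta}. \tag{1.2}$$

### 1.2 Stability Properties

Donoho, Elad and Temlyakov [5, Theorems 2.1 and 3.1] proved that
$$E_0(\epsilon,\epsilon)\le\frac{2\epsilon}{\sqrt g},\qquad E_1(\epsilon,\delta)\le\frac{\epsilon+\delta}{\sqrt{1-(4N-1)M}}. \tag{1.3}$$
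The second bound needs $\delta\ge\epsilon$ and $N<(1+1/M)/4$. After progress in [2, 12], Cai, Wang and Xu [1] covered all of (1.1):
$$E_1(\epsilon,\delta)\le\frac{\sqrt{3(1+M)}}{g}\,(\epsilon+\delta),\qquad\delta\ge\epsilon. \tag{1.4}$$
Studer and Baraniuk [10] refined the constant and allowed approximately sparse vectors, again with a bound of order $(\epsilon+\delta)/g$. These results suggest that convex relaxation costs a good deal of stability, and that raising $\delta$ costs more.

The actual behavior of $E_1$ is different. First, whenever $\delta\ge\epsilon\max(1,\kappa/2)$, we prove the equality
$$E_1(\epsilon,\delta)=\frac{\epsilon+\delta}{\sqrt{1-(N-1)M}}. \tag{1.5}$$
For $N\le\frac25(1+1/M)$ this covers every $\delta\ge\epsilon$. Thus $4N$ in (1.3) can be replaced by $N$, on a larger range, and no further improvement is possible there.

Second, for all remaining parameters we express $E_1^2$, to within a factor $1-8/N$, as the maximum of an explicit function of two variables. For example, as $N\to\infty$ and $g\to0$,
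$$E_1(\epsilon,\epsilon)\sim\frac{\gamma\epsilon}{g},\qquad \gamma=\Big(\frac{\sqrt5-1}{2}\Big)^{5/2}=0.30028\ldots,$$
whereas (1.4) gives $3.46\,\epsilon/g$.

Third, the tolerance $\delta_*=\epsilon\max(1,\sqrt{\kappa/2})$ satisfies
$$E_1(\epsilon,\delta_*)\le E_0(\epsilon,\delta)\qquad\text{for every }\delta\ge\epsilon.$$
The inequality is strict for $N>(1+1/M)/4$, where only the $\ell^0$ bound in (1.3) applies.

### 1.3 Support Properties

A large tolerance forces $\hat\alpha$ to use only atoms that occur in $\alpha_0$ [5, 7, 11]. We show that this is guaranteed if and only if
$$\delta^2\ge\epsilon^2\big(1+N(a-NM^2)/g^2\big).$$

### 1.4 Contents

Section 2 states the main theorem and proves its upper bounds. Section 3 supplies matching examples. Section 4 compares $\ell^1$ with $\ell^0$, Section 5 treats the support, and Section 6 discusses related work. One elementary inequality is proved in the Appendix.

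## 2 Sharp Stability Using $(P_{1,\delta})$

### 2.1 Stability Result

For $s,t\ge0$ with $s+t\le\epsilon$ and $s\le\delta$, put
$$p=\sqrt{\epsilon^2-(s+t)^2},\qquad c=\sqrt{\delta^2-s^2},\qquad k=\frac{st}{c}, \tag{2.1}$$
with $k=0$ if $c=0$. Define
$$V(s,t)=(p+c+\kappa k)^2+\kappa(1+\kappa)k^2+\frac{t^2}{1+\theta}.$$
When $\delta\ge\epsilon$, this function is continuous on the triangle $s,t\ge0$, $s+t\le\epsilon$. Let $F$ be its maximum there. It depends only on $\theta,\epsilon,\delta$, and $F\ge V(0,0)=(\epsilon+\delta)^2$.

**Theorem 2.1** *Assume (1.1) and $\delta\ge\epsilon>0$, and write $E_1=E_1(\epsilon,\delta)$.*

*(a) The worst-case error obeys*
$$\Big(1-\frac8N\Big)\frac Fa\ \le\ E_1^2\ \le\ \frac Fa .$$

*(b) For every $N\ge1$,*
$$\max\Big\{\epsilon+\delta,\ \frac{\kappa\epsilon^2}{4\delta}\Big\}\ \le\ \sqrt a\,E_1\ \le\ \epsilon+\delta+0.43\Big(\frac{\kappa\epsilon^2}{\delta}-2\epsilon\Big)_+ .$$

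*(c) If $\delta\ge\kappa\epsilon/2$, then $E_1=(\epsilon+\delta)/\sqrt a$. This holds in particular when $N\le\frac25(1+1/M)$.*

Claim (c) follows from (b), since $\kappa\le2$ is equivalent to $N\le\frac25(1+1/M)$. We prove (a) and (b) in three stages: reduction to $V$, estimation of $V$, and construction of examples.

### 2.2 Reduction to Two Variables

The upper bound extends to vectors which are only approximately sparse.

**Proposition 2.2** *Let $\Phi$ have coherence at most $M$, and let $y=\Phi\alpha_0+z$ with $\alpha_0$ arbitrary, $\|z\|\le\epsilon$ and $\delta\ge\epsilon>0$. Let $S$ be a set of at most $N$ indices, and put $\sigma=\sum_{j\notin S}|\alpha_0(j)|$. Every solution of $(P_{1,\delta})$ satisfies*
$$\|\hat\alpha-\alpha_0\|\le\sqrt{F/a}+\frac{2\sqrt{M(1+M)}}{g}\,\sigma .$$

**Proof.** Let $P$ be the orthogonal projection onto the span of $(\phi_i)_{i\in S}$. Put $Q=I-P$ and $\nu=\sqrt{a/N}$.

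*Step 1: consequences of incoherence.* Expanding the square as in [5, (3.10)] gives, for every $h$,
$$\|\Phi h\|^2\ge(1+M)\|h\|^2-M\|h\|_1^2. \tag{2.2}$$
In particular, the Gram matrix of $(\phi_i)_{i\in S}$ has all eigenvalues at least $a$. Hence, for every $f\in\mathbb R^n$,
$$\|Pf\|\le\nu^{-1}\max_{i\in S}|\langle f,\phi_i\rangle|. \tag{2.3}$$

Write
$$w=\hat\alpha-\alpha_0,\qquad u=\Phi w_S,\qquad v=\Phi w_{S^c},\qquad b=\nu\|w_{S^c}\|_1,\qquad t_0=\|Qv\|=\|Q\Phi w\|.$$
Since $M/\nu^2=\theta$, inequality (2.3) gives $\|Pv\|\le\theta b$. Therefore
$$a\|w_S\|^2\le\|u\|^2\le(\|P\Phi w\|+\theta b)^2.$$
Also, by (2.2),
$$(1+M)\|w_{S^c}\|^2\le\|v\|^2+\theta b^2\le\theta(1+\theta)b^2+t_0^2.$$
Dividing this by $1+\theta$ and adding the two bounds, we obtain
$$a\|w\|^2\le U(b),\qquad U(\beta):=(\|P\Phi w\|+\theta\beta)^2+\theta\beta^2+\frac{t_0^2}{1+\theta}.$$

Put $b_1=\big(b-2\nu\sigma/(1-\theta)\big)_+$. The triangle inequality in $\mathbb R^3$ and (1.2) give
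$$\sqrt{U(b)}\le\sqrt{U(b_1)}+\sqrt{\theta(1+\theta)}\,\frac{2\nu\sigma}{1-\theta}=\sqrt{U(b_1)}+\sqrt a\,\frac{2\sqrt{M(1+M)}}{g}\,\sigma.$$
It remains to show that $U(b_1)\le F$. If $b_1=0$, then $U(b_1)\le\|\Phi w\|^2\le(\epsilon+\delta)^2\le F$. So assume $b_1>0$.

*Step 2: consequences of optimality.* We have $\hat\alpha\ne0$, since otherwise $b=\nu\sigma$ and $b_1=0$. Let $r=y-\Phi\hat\alpha$. The program is strictly feasible, so the Kuhn–Tucker conditions hold. The multiplier is nonzero because $\hat\alpha\neq0$. Thus, for some $\lambda>0$,
$$\|r\|=\delta,\qquad|\langle r,\phi_j\rangle|\le\lambda,\qquad\langle r,\phi_j\rangle\,\hat\alpha(j)=\lambda|\hat\alpha(j)|\quad\text{for all }j. \tag{2.4}$$
Summing over $j\notin S$ gives
$$\langle r,v\rangle\ge\lambda\|\hat\alpha_{S^c}\|_1-\lambda\sigma\ge\frac\lambda\nu(b-2\nu\sigma)>0.$$

Set $s=\|Qr\|$ and $c=\|Pr\|=\sqrt{\delta^2-s^2}$. By (2.3), $c\le\lambda/\nu$. It follows that
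$$\langle Qr,Qv\rangle=\langle r,v\rangle-\langle Pr,Pv\rangle\ge c(b-2\nu\sigma)-c\theta b=(1-\theta)cb_1. \tag{2.5}$$
The noise is $z=r+\Phi w$, so
$$Qz=Qr+Qv,\qquad\|P\Phi w\|\le\|Pz\|+c.$$
If $c=0$, then $Qr=r$ and $\|Qz\|^2\ge\delta^2+2\langle r,v\rangle>\epsilon^2$, which is impossible. Hence $c>0$, and (2.5) shows that $s>0$.

*Step 3: accounting for the noise.* Define $t=(1-\theta)cb_1/s$. By (2.5),
$$st\le\langle Qr,Qv\rangle\le st_0.$$
Thus $t\le t_0$, and
$$\epsilon^2\ge\|Pz\|^2+\|Qr+Qv\|^2\ge\|Pz\|^2+(s+t)^2+(t_0^2-t^2).$$
In particular, $s+t\le\epsilon$. In the notation (2.1), we have $b_1=k/(1-\theta)$ and $p^2\ge\|Pz\|^2+t_0^2-t^2$. The latter implies
$$(\|Pz\|+c+\theta b_1)^2+t_0^2-t^2\le(p+c+\theta b_1)^2.$$
Since $\theta b_1=\kappa k$ and $\theta b_1^2=\kappa(1+\kappa)k^2$, we conclude that $U(b_1)\le V(s,t)\le F$. □

### 2.3 Estimating the Maximum

The next lemma is proved in the Appendix.

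**Lemma 2.3** *Let $\delta\ge\epsilon>0$. Then $k\le\gamma\epsilon^2/\delta$ on the triangle, and equality is attained when $\delta=\epsilon$. Moreover,*
$$\sqrt F\le\epsilon+\delta+0.43\,(\kappa\epsilon^2/\delta-2\epsilon)_+ .$$

Together with Proposition 2.2 for $\sigma=0$, this proves the upper bounds in Theorem 2.1.

## 3 Are the Bounds Attained?

One example is immediate. Take $N$ atoms with all mutual inner products equal to $-M$. Let $\alpha_0$ have equal entries, scaled so that $\|\Phi\alpha_0\|=\sqrt a\,\|\alpha_0\|=\epsilon+\delta$. Let $z$ have length $\epsilon$ and point opposite to $\Phi\alpha_0$. Then $\|y\|=\delta$, and both programs return zero. Hence
$$E_q(\epsilon,\delta)\ge(\epsilon+\delta)/\sqrt a,\qquad q=0,1. \tag{3.1}$$
Larger errors require spurious atoms.

### 3.1 Extremal Dictionaries

The following construction does not assume $\delta\ge\epsilon$.

**Lemma 3.1** *Let $0<s<\delta$, $t>0$, $s+t\le\epsilon$ and $0<b\le k/(1-\theta)$. Put*
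$$x=p+c+\theta b,\qquad W=\theta b^2+\frac{t^2}{1+\theta},\qquad L_*=\frac{Nb^2}{W}.$$
*Suppose that the integer $L\ge L_*$ satisfies*
$$(1+M)(L-L_*)\le2ML_*(L-1). \tag{3.2}$$
*Then there are an overcomplete dictionary of coherence $M$, an $N$-sparse $\alpha_0$, and noise of norm at most $\epsilon$ for which $(P_{1,\delta})$ has a unique solution. This solution uses $L$ atoms outside the support of $\alpha_0$, and*
$$a\|\hat\alpha-\alpha_0\|^2=x^2+Nb^2/L. \tag{3.3}$$

**Proof.** Again let $\nu=\sqrt{a/N}$. Take orthonormal vectors $e_1,e_2,e_3$ and an angle $\xi$ with $\cos\xi=(1-\theta)b/k$. Set
$$u=xe_1,\qquad v=-\theta be_1+te_2,\qquad r=-ce_1+s(\cos\xi\,e_2+\sin\xi\,e_3).$$
Then $\|r\|=\delta$ and $\langle r,v\rangle=cb$. The vector $z=r+u+v$ satisfies $\|z\|^2\le p^2+(s+t)^2=\epsilon^2$.

Define atoms
$$\phi_i=\nu e_1+f_i\quad(1\le i\le N),\qquad\psi_j=\frac\nu b\,v+f_j'\quad(1\le j\le L).$$
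Here $(f_i)$ and $(f'_j)$ are the vertices of two centered regular simplices, scaled to give unit atoms. They lie in subspaces orthogonal to each other and to $e_1,e_2,e_3$. A simplex with one vertex is $\{0\}$.

We check that this is possible and that the coherence is $M$. If $N=1$, then $\nu=1$. If $N\ge2$, then $\nu<1$, and distinct $\phi_i$ have inner product $(a-1)/(N-1)=-M$. Also $\langle\phi_i,\psi_j\rangle=-\theta\nu^2=-M$. Next,
$$\tau:=\|\nu v/b\|^2=\frac{1+M}{L_*}-M.$$
If $L=1$, then (3.2) forces $L_*=1$, so $\tau=1$. If $L\ge2$, the common inner product of the $\psi_j$ must be
$$\rho=\frac{L\tau-1}{L-1}=-M+\frac{(1+M)(L-L_*)}{L_*(L-1)}.$$
By (3.2), $\rho\in[-M,M]$. In particular $\tau<1$, so the required scaling exists.

With $\lambda=c\nu$, we have $\langle r,\phi_i\rangle=-\lambda$ and $\langle r,\psi_j\rangle=\lambda$. Place all these vectors in the first $d$ coordinates of $\mathbb R^n$, where $n$ is a large power of two, and adjoin a normalized Hadamard basis. Each new atom has inner product at most $\sqrt{d/n}$ in absolute value with any unit vector in those coordinates. For large $n$, the dictionary is therefore overcomplete and has coherence $M$, and the new atoms have absolute correlation less than $\lambda$ with $r$.

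Let $\alpha_0$ have coefficient $-1-x/(N\nu)$ on each $\phi_i$. Let $\hat\alpha$ have coefficient $-1$ on each $\phi_i$ and $b/(L\nu)$ on each $\psi_j$. All other coefficients are zero. Then (3.3) holds and $\Phi(\hat\alpha-\alpha_0)=u+v$. For $y=\Phi\alpha_0+z$, we get $y-\Phi\hat\alpha=r$.

Every feasible $\alpha$ satisfies
$$\lambda\|\alpha\|_1\ge\langle r,\Phi\alpha\rangle\ge\langle r,y\rangle-\delta^2=\lambda\|\hat\alpha\|_1.$$
Equality forces $y-\Phi\alpha=r$, and forces $\alpha$ to use only the $\phi_i$ and $\psi_j$. These atoms are linearly independent, because $t>0$ and both simplices are nondegenerate. So $\hat\alpha$ is the unique solution. □

### 3.2 The Lower Bound in Claim (b)

Take $b=k/(1-\theta)$ in Lemma 3.1. By (1.2),
$$2ML_*\ge1+M\iff\theta(1-\theta)b^2\ge t^2\iff\kappa s^2\ge c^2.$$
When these hold, $L_*>1$, and $L=\lceil L_*\rceil$ satisfies (3.2). Thus
$$\sqrt a\,E_1\ge\kappa k\qquad\text{whenever }0<c^2\le\kappa s^2. \tag{3.4}$$
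If $\delta^2\le\kappa\epsilon^2/4$, apply (3.4) with $s=t=\epsilon/2$ to get $\sqrt a\,E_1\ge\kappa\epsilon^2/(4\delta)$. Otherwise $\kappa\epsilon^2/(4\delta)<\delta$, and (3.1) suffices. This proves Claim (b). □

### 3.3 The Lower Bound in Claim (a)

By (3.1), we may assume that $N\ge9$ and $X:=F-(\epsilon+\delta)^2>0$. Let $(s,t)$ maximize $V$, put $b=k/(1-\theta)$, and define $x$ and $W$ as in Lemma 3.1. Then $F=x^2+W$. If $L_*$ is a positive integer, that lemma attains $F$ exactly. We must bound the loss from rounding $L_*$.

Since $c\le\delta$ and $2\delta\ge\epsilon+p$,
$$(\epsilon+\delta)^2-(p+c)^2\ge(\epsilon-p)(\epsilon+p+2\delta)\ge2t^2\ge2(W-\theta b^2).$$
Also $x^2-(p+c)^2\le2\theta bx$. By Cauchy–Schwarz,
$$\theta(x+b)\le\sqrt{\theta^2+\theta}\,\sqrt{x^2+\theta b^2}\le\sqrt{2F}.$$
Combining these three estimates gives
$$X+W\le2\theta b(x+b)\le b\sqrt{8F}. \tag{3.5}$$
In particular $b>0$, so $s,t,c>0$. There are three cases.

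*Case 1: $L_*<1$.* Here $W>Nb^2$. By (3.5), $4XW\le8Fb^2$, so $X\le2F/N$. The example (3.1) suffices.

*Case 2: $1\le L_*\le N/2$.* Put $L=\lfloor L_*\rfloor$. The definition of $L_*$ can be written as
$$b^2=\frac{t^2L_*}{(1+\theta)(N-\theta L_*)}.$$
Define $b'\le b$ by the same formula with $L$ in place of $L_*$. The function $h\mapsto h(N-\theta h)$ increases on $[0,N/2]$, so $b'/b\ge L/L_*$. Using (3.5),
$$b-b'\le\frac b{L_*}=\frac W{Nb}\le\frac{\sqrt{8F}}N.$$
Apply Lemma 3.1 to $(s,t,b')$, for which the left side of (3.2) vanishes. It gives $aE_1^2\ge H(b')$, where
$$H(\beta)=(p+c+\theta\beta)^2+\theta\beta^2+\frac{t^2}{1+\theta}.$$
This function is convex, with $H(b)=F$ and $H'(b)=2\theta(x+b)\le\sqrt{8F}$. Hence $H(b')\ge F-8F/N$.

*Case 3: $L_*>N/2$.* Put $L=\lceil L_*\rceil\ge5$. Since $X>0$, Lemma 2.3 forces $\kappa>2$, that is, $NM>\frac25(1+M)$. Therefore
$$2ML_*(L-1)>4NM>1+M,$$
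and (3.2) holds. By (3.3) and (3.5),
$$aE_1^2\ge F-W\Big(1-\frac{L_*}L\Big)\ge F-\frac W{L_*}=F-\frac{W^2}{Nb^2}\ge F-\frac{8F}N.$$
This completes the proof of Theorem 2.1. □

### 3.4 Interpretation

- *The hypothesis $\delta\ge\epsilon$ is necessary.* If $0<\delta<\epsilon$, take $t=\epsilon-\delta$ and let $s\uparrow\delta$ in (3.4). Then $k\to\infty$, so $E_1=\infty$. The preprint [5] states its Theorem 3.1 without this hypothesis, but its proof uses the feasibility of $\alpha_0$.

- *The range in Claim (c) is nearly maximal.* Take $\epsilon=1$ and $s=t\to0$. Then
$$p+c+\kappa k=1+\delta+(\kappa-2\delta-\tfrac12)s^2/\delta+O(s^4).$$
Together with the term $t^2/(1+\theta)$, this shows that $F>(\epsilon+\delta)^2$ whenever $\kappa\ge2\delta/\epsilon+\frac12$. For such fixed $\kappa$ and $\delta/\epsilon$, Claim (a) shows that (1.5) fails for large $N$. In particular, $2/5$ cannot be replaced by $5/12$.

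## 4 Comparison with $(P_{0,\delta})$

**Theorem 4.1** *Assume (1.1), let $\epsilon>0$, and put $\delta_*=\epsilon\max(1,\sqrt{\kappa/2})$. For every $\delta\ge\epsilon$,*
$$E_1(\epsilon,\delta_*)\ \le\ \epsilon\max\Big\{\frac2{\sqrt a},\ \sqrt{\frac{2\theta}g}\Big\}\ \le\ E_0(\epsilon,\delta). \tag{4.1}$$
*The second inequality is strict if $N>(1+1/M)/4$.*

**Proof.** If $\kappa\le2$, the first inequality follows from Theorem 2.1(c). Otherwise put $R=\sqrt{\kappa/2}>1$. Claim (b) gives
$$\sqrt a\,E_1(\epsilon,\delta_*)\le\epsilon\big(1+R+0.86(R-1)\big)\le2R\epsilon,$$
and $4R^2/a=2\theta/g$.

For the second inequality, take $2N$ atoms with all mutual inner products $-M$. They exist because the smallest eigenvalue of their Gram matrix is $g>0$. Split the indices into two sets $S,T$ of size $N$, and let $y=h\Phi(1_S-1_T)$ with $h>0$.

Fit $y$ by least squares on a set $J$ of $j\le N$ atoms. Outside $J$, the residual has coefficients $\pm h$; call their sum $\Sigma$. In this dictionary,
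$$\|\Phi f\|^2=(1+M)\|f\|^2-M\Big(\sum_if_i\Big)^2.$$
Minimizing shows that the residual coefficients on $J$ all equal $M\Sigma/(1+M-jM)$. The squared residual is
$$(1+M)\Big[(2N-j)h^2-\frac{M\Sigma^2}{1+M-jM}\Big].$$
We have $|\Sigma|\le jh$, with equality for $J\subset S$ and for $J\subset T$. So there is always a best $j$-term fit supported in $T$, and its error strictly decreases with $j$.

The fit on $S$ is $\alpha_0=(1+\theta)h1_S$, with squared residual $(1+\theta)gNh^2$. Choose $h$ to make this equal to $\epsilon^2$, and regard the residual as the noise. Then $\|\alpha_0\|^2=(1+\theta)\epsilon^2/g$.

For every $\delta\ge\epsilon$, some solution of $(P_{0,\delta})$ is supported in $T$. For $\delta=\epsilon$, one such solution is $-(1+\theta)h1_T$. Thus
$$E_0(\epsilon,\delta)^2\ge\frac{(1+\theta)\epsilon^2}g,\qquad E_0(\epsilon,\epsilon)^2\ge\frac{2(1+\theta)\epsilon^2}g. \tag{4.2}$$
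Since $1+\theta>2\theta$, the first bound and (3.1) prove the second inequality in (4.1), strictly when $\delta>\epsilon$. For $\delta=\epsilon$, the second bound gives strictness once $2(1+\theta)>4(1-\theta)$. This is equivalent to $N>(1+1/M)/4$. □

Near the threshold (1.1) we can identify the leading constants.

**Corollary 4.2** *As $N\to\infty$ and $g\to0$,*
$$E_1(\epsilon,\epsilon)\sim\frac{\gamma\epsilon}g,\qquad\inf_{\delta\ge\epsilon}E_1(\epsilon,\delta)\sim\sqrt{\frac{1+\sqrt2}2}\,\frac\epsilon{\sqrt g},\qquad E_0(\epsilon,\epsilon)\sim\frac{2\epsilon}{\sqrt g}.$$

**Proof.** Take $\epsilon=1$. In this limit $a\to1/2$ and $\kappa\sim1/(2g)$. By Theorem 2.1(a), $E_1^2\sim F/a$ uniformly in $\delta\ge1$.

For $\delta=1$, Lemma 2.3 gives $\max k=\gamma$. Hence
$$\sqrt2\,\kappa\gamma\le\sqrt F\le2+\gamma\sqrt{2\kappa^2+\kappa},$$
which proves the first assertion.

At $s=t=1/2$ we have $ck=1/4$. So, for every $\delta\ge1$,
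$$F\ge c^2+2\kappa^2k^2+\kappa/2\ge\kappa(1+\sqrt2)/2.$$
For the reverse estimate choose $\delta^2=\kappa/\sqrt8$. Then $k\le(1+o(1))/(4\delta)$ uniformly on the triangle, and
$$F\le(1+o(1))\Big(\delta^2+\frac\kappa2+\frac{\kappa^2}{8\delta^2}\Big)=(1+o(1))\,\kappa\,\frac{1+\sqrt2}2.$$
This proves the second assertion. The third follows from (1.3) and (4.2). □

No method can guarantee an error below $\epsilon/\sqrt g$. Indeed, in the dictionary just used, suitable equal multiples of $1_S$ and $-1_T$ are $2\epsilon/\sqrt g$ apart, while their images are both within $\epsilon$ of one data vector. Since $\sqrt{(1+\sqrt2)/2}<1.1$, optimally tuned $\ell^1$ minimization is within 10% of the best possible method in this limit.

## 5 Excluding Spurious Atoms with $\ell^1$

**Theorem 5.1** *Assume (1.1) and $\delta\ge\epsilon>0$, and put*
$$C_*=\sqrt{1+N(a-NM^2)/g^2}.$$
*The inclusion $\operatorname{supp}\hat\alpha\subset\operatorname{supp}\alpha_0$ holds in every instance of $(P_{1,\delta})$ allowed in Section 1.1 if and only if $\delta\ge C_*\epsilon$.*

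**Proof.** Let $S=\operatorname{supp}\alpha_0$, and suppose that $\hat\alpha(j)\ne0$ for some $j\notin S$. In the proof of Proposition 2.2 we then have $b_1>0$. Hence $c,s,t>0$, and so $s<\epsilon$.

Put $\mu=\|P\phi_j\|$. By (2.3), $\mu\le\theta\nu$. By (2.3) and (2.4),
$$c\nu\le\lambda=|\langle r,\phi_j\rangle|\le c\mu+s\sqrt{1-\mu^2}.$$
Since $\nu\le1$, the function $(\nu-\mu)/\sqrt{1-\mu^2}$ decreases in $\mu$. Therefore
$$\frac{c^2}{s^2}\le\frac{1-\theta^2\nu^2}{\nu^2(1-\theta)^2}=C_*^2-1,$$
and $\delta\le C_*s<C_*\epsilon$.

Conversely, let $\delta<C_*\epsilon$. Take $s=\delta/C_*$, $t=\epsilon-s$ and $b=k/(1-\theta)$ in Lemma 3.1. Then
$$\frac N{L_*}=\theta+\frac{(1-\theta)^2c^2}{(1+\theta)s^2}=\theta+\frac{N(1-M\theta)}{1+M}=N.$$
Thus $L_*=1$, and the lemma with $L=1$ produces a spurious atom. □

As $M\to0$, $C_*$ tends to $\sqrt{1+N}$, the value noted in [5] for an orthonormal basis. For fixed $\theta$, excluding spurious atoms requires $\delta/\epsilon$ of order $\sqrt N$. By contrast, the error formula (1.5) requires only a ratio $\delta/\epsilon$ independent of $N$.

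## 6 Comparison to Other Work

### 6.1 Earlier Coherence Bounds

The table lists guaranteed error divided by $\epsilon$, rounded, in the limit $M\to0$ with $NM$ fixed. All columns but the last use $\delta=\epsilon$.

| $NM$ | $\ell^0$, [5] | $\ell^1$, [5] | $\ell^1$, [1] | Theorem 2.1(b) | Theorem 2.1(b), $\delta=\delta_*$ |
|---|---|---|---|---|---|
| 0.20 | 2.58 | 4.47 | 5.77 | 2.24 | 2.24 |
| 0.40 | 4.47 | none | 17.3 | 2.58 | 2.58 |
| 0.49 | 14.1 | none | 173 | 16.3 | 9.31 |

The $\ell^1$ arguments in [1, 5, 10] use two facts about the solution: $\|\hat\alpha\|_1\le\|\alpha_0\|_1$ and $\|\Phi(\hat\alpha-\alpha_0)\|\le\epsilon+\delta$. These facts alone cannot give Theorem 2.1.

To see this, let $1/M$ be an integer, and take as atoms the $1+1/M$ vertices of a centered regular simplex. Let $\alpha_0=-1_S$ with $|S|=N$, and let $w$ equal $1$ on $S$ and $\theta$ elsewhere. Then
$$\|\alpha_0+w\|_1=\|\alpha_0\|_1,\qquad\frac{\|w\|}{\|\Phi w\|}=\frac{\sqrt{1+M}}g.$$
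So a bound based on those two facts is at least $\sqrt{1+M}\,(\epsilon+\delta)/g$. This exceeds $(1+\kappa)(\epsilon+\delta)/\sqrt a$, whereas Theorem 2.1(b) is at most $(1+0.215\kappa)(\epsilon+\delta)/\sqrt a$.

The gain comes from (2.5). Spurious atoms appear only when part of the noise lies outside the span of the true atoms, and that part is then unavailable for perturbing the true coefficients directly.

### 6.2 Sources and Scope

Combining optimality conditions with projection onto the true span is an established technique; see Fuchs [7], Tropp [11], and Dalalyan, Hebiri and Lederer [4]. Dual certificates are used to control off-support coefficients in [6, 8]. The term involving $\sigma$ in Proposition 2.2 follows Studer and Baraniuk [10], and we claim no novelty for it. Sufficient conditions of the type in Theorem 5.1 appear in [5, 7, 11]. Our contributions are the sharp reduction to $V$, its evaluation, the extremal dictionaries, and their consequences in Sections 4 and 5.

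Coherence bounds for the penalized program are given in [9, 13]. For random supports and signs, much larger $N$ can be handled [3, 6]; the results here concern every support and every sign pattern. For $\epsilon\le\delta<\kappa\epsilon/2$ and a fixed finite $N$, we have determined $E_1$ only to the accuracy stated in Theorem 2.1(a) and (b).

## Appendix: Proof of Lemma 2.3

By homogeneity, take $\epsilon=1$ and $\delta=R\ge1$. Since $t\le1-s$ and $R^2-s^2\ge R^2(1-s^2)$,
$$k\le\frac sR\sqrt{\frac{1-s}{1+s}}\le\frac\gamma R.$$
The middle expression is largest when $s^2+s=1$. For $R=1$, equality holds at that $s$ with $t=1-s$.

Fix $(s,t)$, and consider the vector
$$Y(\kappa)=\big(p+c+\kappa k,\ \sqrt{\kappa^2+\kappa}\,k,\ t\big).$$
We have $V(s,t)\le\|Y(\kappa)\|^2$, and $\|Y(\kappa)\|$ is nondecreasing in $\kappa$. For $\kappa\ge2$,
$$\|Y'(\kappa)\|=k\sqrt{2+\frac1{4\kappa(1+\kappa)}}\le\frac\gamma R\sqrt{\frac{49}{24}}<\frac{0.43}R.$$
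It therefore suffices to prove
$$\|Y(2R)\|\le1+R. \tag{A.1}$$

If $c=0$, then $Y=0$. Otherwise put
$$T=\frac sc,\qquad d=\frac t{p+c},\qquad h=Td.$$
We have $h<1$, because $st\le s(R-s)<c^2$. Since $k=(p+c)h$,
$$\|Y(2R)\|^2=(p+c)^2\big[1+d^2+R\big(4h+(8R+2)h^2\big)\big]. \tag{A.2}$$

The plane vectors $(c,-s)$ and $(p,s+t)$ have lengths $R$ and $1$. Their sum is $(p+c,t)$; call its length $\ell$. The angle $\omega$ between $(c,-s)$ and this sum is acute, with
$$\tan\omega=\frac{T+d}{1-h}.$$
Resolving both vectors along their sum gives $\ell=R\cos\omega+\zeta$, where $\zeta^2=1-R^2\sin^2\omega$. By Cauchy–Schwarz,
$$0<\ell^2\le(R+1)(R\cos^2\omega+\zeta^2)=(R+1)^2(1-R\sin^2\omega).$$
As $\ell^2=(p+c)^2(1+d^2)$, this rearranges to
$$(R+1)^2\ge(p+c)^2(1+d^2)(1+Rf),\qquad f=\frac{\tan^2\omega}{1-(R-1)\tan^2\omega}, \tag{A.3}$$
where the denominator of $f$ is positive.

Since $\tan^2\omega\ge4h$,
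$$f\ge\tan^2\omega+(R-1)\tan^4\omega\ge\tan^2\omega+16(R-1)h^2.$$
Also, using $(1-h)^{-2}\ge1+2h$,
$$\begin{aligned}
(1+d^2)\tan^2\omega&\ge(1+d^2+2h)(T+d)^2\\
&=(T+d)^2+d^4+5h^2+h(4d^2+2T^2)\\
&\ge4h+(5+4\sqrt2)h^2\ \ge\ 4h+10h^2.
\end{aligned}$$
Together these give $(1+d^2)f\ge4h+(8R+2)h^2$. Comparing (A.2) with (A.3) proves (A.1). □

## References

[1] Cai, T.T., Wang, L. & Xu, G. (2010) Stable recovery of sparse signals and an oracle inequality. *IEEE Trans. Inform. Theory* **56**, 3516–3522.

[2] Cai, T.T., Xu, G. & Zhang, J. (2009) On recovery of sparse signals via $\ell_1$ minimization. *IEEE Trans. Inform. Theory* **55**, 3388–3397.

[3] Candès, E.J. & Plan, Y. (2009) Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.* **37**, 2145–2177.

[4] Dalalyan, A.S., Hebiri, M. & Lederer, J. (2017) On the prediction performance of the Lasso. *Bernoulli* **23**, 552–581.

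[5] Donoho, D.L., Elad, M. & Temlyakov, V. (2004) Stable recovery of sparse overcomplete representations in the presence of noise. IMI Preprint 2004:06. Published in *IEEE Trans. Inform. Theory* **52** (2006), 6–18. Numbering refers to the preprint.

[6] Dossal, C. & Tesson, R. (2012) Consistency of $\ell_1$ recovery from noisy deterministic measurements. arXiv:1212.0369.

[7] Fuchs, J.-J. (2005) Recovery of exact sparse representations in the presence of bounded noise. *IEEE Trans. Inform. Theory* **51**, 3601–3608.

[8] Grasmair, M., Haltmeier, M. & Scherzer, O. (2011) Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization. *Comm. Pure Appl. Math.* **64**, 161–182.

[9] Li, P. & Chen, W. (2018) Signal recovery under mutual incoherence property and oracle inequalities. arXiv:1806.10799.

[10] Studer, C. & Baraniuk, R.G. (2014) Stable restoration and separation of approximately sparse signals. *Appl. Comput. Harmon. Anal.* **37**, 12–35.

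[11] Tropp, J.A. (2006) Just relax: convex programming methods for identifying sparse signals in noise. *IEEE Trans. Inform. Theory* **52**, 1030–1051.

[12] Tseng, P. (2009) Further results on stable recovery of sparse overcomplete representations in the presence of noise. *IEEE Trans. Inform. Theory* **55**, 888–899.

[13] Wang, W., Zhang, F., Wang, Z. & Wang, J. (2018) Coherence-based performance guarantee of regularized $\ell_1$-norm minimization and beyond. arXiv:1812.03739.
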